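# A Minimax-Optimal Spectral Method for Reweighting in Contextual Bandits under Intent Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged bandit data often come from a different population than the one a new policy will serve. The intent-shift model explains the difference by a hidden variable with $K$ values, seen only through three noisy mappers. Correcting for it requires the ratio $\psi$ of target to source intent probabilities. A spectral estimator of $\psi$ with a root-$n$ guarantee is known, but its constants are unspecified and its proof requires every intent to occur in the target.

We determine the sample complexity of estimating $\psi$ up to universal constants. Suppose that each mapper is correct on each intent with probability at least $(1+\gamma)/2$, that source probabilities are at least $p_0$, and that $\psi\le W$. Put $N=\log(1/\delta)/(p_0\epsilon)^2$. Accuracy $\epsilon$ on all intents is attainable with confidence $1-\delta$ once the source and target sample sizes reach, in order of magnitude, one of the two pairs

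$$\big(W^2N\gamma^{-4},\ N\gamma^{-4}\big)\qquad\text{or}\qquad\big(W^2N\gamma^{-6},\ N\gamma^{-2}\big).$$

For $K\ge3$ and non-extreme parameters, reaching one of them is also necessary. The estimator runs in polynomial time. It needs no eigengap and no lower bound on the target probabilities, and the bounds contain no further factor of $K$ or $\log K$.

## 1. Introduction

A recommendation policy is usually assessed on logs before it is deployed. If the mix of users has changed since the logs were collected, the logs must be reweighted, and density ratios of high-dimensional contexts are hard to estimate. The paper *A Spectral Method for Off-Policy Evaluation in Contextual Bandits under Distribution Shift* (Anonymous), which we call [SM], avoids this with the intent-shift model. Only the law of a hidden intent $h$ changes, from $p$ to $q$, so the weights are the $K$ numbers $\psi(h)=q_h/p_h$.

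The main theorem of [SM], Theorem 3.7, states that $\max\{N_0,C\epsilon^{-2}\log(6/\delta)\}$ samples from each domain give $\|\hat\psi-\psi\|_\infty\le\epsilon$. It leaves three questions open. First, the constants are not specified, and those in the proof are infinite when $q_{\min}=\min_hq_h$ is zero. Second, the proof bounds the perturbation of eigenvalues but does not analyze the step that assigns them to intents. Third, there is no lower bound.

In this paper we answer all three. The table compares the requirements. Here $N=\log(1/\delta)/(p_0\epsilon)^2$, $\sigma$ is the least singular value of the confusion matrices, and one can always take $W\le1/p_0$.

| Result | Source samples | Target samples |
|---|---|---|
| [SM], Theorem 3.7 | $N\sigma^{-16}p_0^{-6}$ | $N\sigma^{-12}q_{\min}^{-4}$ |
| Theorem 4.3, general mappers | $W^2N\sigma^{-4}$ | $N\sigma^{-4}$ |
| Theorem 3.5, margin $\gamma$, direct option | $W^2N\gamma^{-4}$ | $N\gamma^{-4}$ |
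| Theorem 3.5, margin $\gamma$, reweighted option | $W^2N\gamma^{-6}$ | $N\gamma^{-2}$ |

We obtained the first row by tracing Lemmas C.1 and C.3 of [SM], bounding operator norms by one. The first two rows also need a burn-in independent of $\epsilon$. The last two need none, and Theorem 4.1 shows that every estimator must meet one of them.

Three consequences follow.

- **The trade-off between the samples is a single step.** Beyond $W^2N\gamma^{-4}$, extra source data do not reduce the order of the target requirement until they reach $W^2N\gamma^{-6}$. At that point the requirement falls by a factor $\gamma^2$.
- **The ratio is easier to learn than its numerator or denominator.** Estimating $\psi$ costs $\gamma^{-4}$ samples, whereas estimating $p$ or $q$ costs at least $\gamma^{-6}$ (Proposition 4.2).
- **Eigenvalues can be assigned to intents without estimating eigenvectors.** We use a constrained residual minimization, which remains valid when entries of $\psi$ coincide.

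### 1.1. Related Work

**Off-policy Evaluation** Inverse propensity scoring (IPS) and its refinements correct for a change of policy (Dudík et al., 2014; Wang et al., 2017). The closest work to ours is [SM]. We take from it the model, the IPS estimator of Section 3.1, and the idea of reading $\psi$ off the joint spectrum of source and target co-occurrence matrices.

**Domain Adaptation** With source labels, $\psi$ solves a linear system (Lipton et al., 2018; Azizzadenesheli et al., 2019). For latent subgroups, Alabdulmohsin et al. (2023) identify $\psi$ by first recovering the source model, following Kuroki & Pearl (2014). Our direct option succeeds at sample sizes where such recovery is impossible. Our reweighted option uses a discrete bridge function, an idea from proximal inference (Miao et al., 2018) that Tsai et al. (2024) apply to domain adaptation.

**Spectral Methods and Crowdsourcing** Each domain is a Dawid–Skene (1979) model. Observable operators and multi-view symmetrization are standard tools for such models (Anandkumar et al., 2012, 2014). Zhang et al. (2014, Theorem 1) estimate the confusion matrices to accuracy $\epsilon$ from order $K^5\log(K/\delta)/(\epsilon^2p_0^2\sigma_L^{13})$ samples, where $\sigma_L$ is the least singular value of the pairwise moments. Identification from two tests in two populations is due to Hui & Walter (1980). Hanada & Futami (2026) give root-$n$ rates in that binary model for separated, interior prevalences.

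**Lower Bounds for Weak Signals** Moment matching is a standard source of lower bounds for mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020). Related single-population limits appear in Bonald & Combes (2017), Abraham et al. (2021) and Balanov et al. (2026). We match moments in two populations at once. We know of no earlier matching upper and lower bounds for $\psi$ in this model.

## 2. Setting and notation

We write $e_1,\dots,e_K$ for the standard basis, $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

### 2.1. Off-policy evaluation under distribution shift

In each round an intent $h\in[K]$ generates a context $x$. A policy sees $x$ and draws an action $a$, and a reward $r\in[0,R_{\max}]$ follows. We have $n_{\mathcal S}$ independent rounds logged by a policy $\mu$ in the source domain, with contexts $x_i$. We also have an independent sample of $n_{\mathcal T}$ target contexts $x_i'$. The eventual goal is the expected reward $V$ of a policy $\pi\ll\mu$ in the target domain.

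### 2.2. Intent-shift Model

**Assumption 2.1** (Intent shift). *The intent has law $p$ in the source and $q$ in the target. The laws of $x$ given $h$, and of $r$ given $(x,h,a)$, are the same in both domains.*

**Assumption 2.2** (Mappers). *Three mappers $f_a,f_b,f_c:\mathcal X\to\{e_1,\dots,e_K\}$ have conditionally independent outputs given $h$. Their confusion matrices $(C_g)_{ih}=\Pr[f_g(x)=e_i\mid h]$ are unknown.*

Some condition must tie the names of the intents to the mapper outputs. We use diagonal dominance with a margin, and remove it in Section 4.2.

**Definition 2.3** (Model class). *For $\gamma\in(0,1]$, $p_0>0$ and $W\ge1$, the class $\mathcal P(K,\gamma,p_0,W)$ consists of the models satisfying, for all $g$ and $h$,*

$$(C_g)_{hh}\ge\frac{1+\gamma}{2},\qquad p_h\ge p_0,\qquad \psi(h):=\frac{q_h}{p_h}\le W .$$

**Problem** [*Estimating the reweighting factor*] Given $\gamma,p_0,W$ and the mapper outputs on both samples, return $\hat\psi$ such that $\Pr[\|\hat\psi-\psi\|_\infty\le\epsilon]\ge1-\delta$ for every model in the class. No relabeling of the intents is allowed.

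Throughout, $0<\epsilon\le W$, $0<\delta\le1/8$, and

$$L=\log\frac1\delta,\qquad N=\frac{L}{p_0^2\epsilon^2}.$$

## 3. Our Approach

We first recall how $\psi$ is used. We then construct its estimator and give the finite sample analysis.

### 3.1. IPS Estimator for Intent-shift Model

By Assumption 2.1, $V=\mathbb E_{\mathcal S,\mu}\big[\psi(h)\frac{\pi(a|x)}{\mu(a|x)}r\big]$. As in [SM], let $\hat h_i$ be the label given by $f_c(x_i)$, and on $n$ logged rounds set

$$\widehat V=\frac1n\sum_{i=1}^n\hat\psi(\hat h_i)\frac{\pi(a_i|x_i)}{\mu(a_i|x_i)}\,r_i. \tag{1}$$

This estimator needs to know which weight belongs to which intent. The unordered set of weights is not enough.

### 3.2. Spectral Estimator for the reweighting factor

**Co-occurrence Matrices** Let $P=\mathrm{diag}(p)$, $\Psi=\mathrm{diag}(\psi)$ and $F_g=C_gP^{1/2}$. Each $F_g$ is invertible, by Lemma 3.4(i) below. Split the source sample into halves $I_1$ and $I_2$.

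**Definition 3.1.** *For distinct $g,g'\in\{a,b,c\}$, let*

$$M^{gg'}=\mathbb E_{\mathcal S}[f_gf_{g'}^\top],\qquad \widehat M^{gg'}=\frac1{|I_1|}\sum_{i\in I_1}f_g(x_i)f_{g'}(x_i)^\top,\qquad E^{gg'}=F_g^{-1}\widehat M^{gg'}F_{g'}^{-\top}-I .$$

*In the target domain, let $T=\mathbb E_{\mathcal T}[f_af_b^\top]$ and $m=\mathbb E_{\mathcal T}[f_a]$.*

**Lemma 3.2** (Simultaneous Diagonalization). *We have $M^{gg'}=F_gF_{g'}^\top$ and $T=F_a\Psi F_b^\top$. For every $v\in\mathbb R^K$,*

$$\mathbb E_{\mathcal S}\big[(v^\top f_c)\,f_af_b^\top\big]=F_a\,\mathrm{diag}(C_c^\top v)\,F_b^\top. \tag{2}$$

*The vector $\omega=C_c^{-\top}\psi$ solves $M^{ac}\omega=m$, and (2) equals $T$ at $v=\omega$.*

Thus $T(M^{ab})^{-1}=C_a\Psi C_a^{-1}$ and $T^\top(M^{ba})^{-1}=C_b\Psi C_b^{-1}$. The lemma also gives two ways to estimate $T$. The second uses only a first moment of the target.

---

**Procedure 1** Target Moment Estimation

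- **Direct option:** $\widehat T\leftarrow\frac1{n_{\mathcal T}}\sum_if_a(x_i')f_b(x_i')^\top$.
- **Reweighted option:** set $\hat m\leftarrow\frac1{n_{\mathcal T}}\sum_if_a(x_i')$ and $\hat\omega\leftarrow(\widehat M^{ac})^{-1}\hat m$. Then

$$\widehat T\leftarrow\frac1{|I_2|}\sum_{i\in I_2}\big(\hat\omega^\top f_c(x_i)\big)f_a(x_i)f_b(x_i)^\top .$$

---

**Whitened norms** Errors are best measured by $\|F_g^{-1}u\|_2$. This norm can be estimated even when $F_g$ cannot. Define

$$\|u\|_a^2=u^\top(\widehat M^{ca})^{-1}\widehat M^{cb}(\widehat M^{ab})^{-1}u,\qquad \|u\|_b^2=u^\top(\widehat M^{cb})^{-1}\widehat M^{ca}(\widehat M^{ba})^{-1}u .$$

The two matrices are inverses of the usual symmetrized second moments.

**Lemma 3.3** (Whitening). *If $\|E^{gg'}\|_{\rm op}\le1/10$ for all pairs, then for $g\in\{a,b\}$ and all $u$,*

$$\tfrac45\|F_g^{-1}u\|_2\le\|u\|_g\le\tfrac65\|F_g^{-1}u\|_2 .$$

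**Alignment** The $h$-th column of each confusion matrix lies in

$$\Delta_h=\Big\{u\in\mathbb R^K_{\ge0}:\ \textstyle\sum_iu_i=1,\ u_h\ge\frac{1+\gamma}2\Big\}.$$

The next lemma is a form of the classical maximum principle for diagonally dominant matrices (compare Varah, 1975). Its last part shows that *every* vector in $\Delta_h$ has a positive component along the $h$-th eigenvector.

**Lemma 3.4** (Alignment). *Let $A$ be a $K\times K$ matrix with $Ae_h\in\Delta_h$ for all $h$.*

*(i) $A$ is invertible, and every column of $A^{-1}$ has $\ell_1$ norm at most $1/\gamma$.*

*(ii) If $v(h)=\|v\|_\infty$, then $v^\top u\ge\gamma\|v\|_\infty$ for all $u\in\Delta_h$.*

*(iii) If $v\ne0$ and $v^\top Ae_j=0$ for all $j\notin J$, then $|v|$ attains its maximum only in $J$.*

*(iv) $(A^{-1})_{hh}=\max_y|(A^{-1})_{hy}|\ge1$, and $(A^{-1}u)_h\ge\gamma(A^{-1})_{hh}$ for all $u\in\Delta_h$.*

Appendix A proves Lemmas 3.2–3.4. For each $h$ we now search $\Delta_h$ for an approximate eigenvector and report its eigenvalue. The vector found need not be close to the true column.

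---

**Procedure 2** Estimator for $\psi$ via Constrained Residuals

**Input:** the matrices $\widehat M^{gg'}$ and $\widehat T$, and the parameters $\gamma,p_0,W,\epsilon$

**Output:** $\hat\psi$

1. Set $\widehat R_a\leftarrow\widehat T(\widehat M^{ab})^{-1}$ and $\widehat R_b\leftarrow\widehat T^\top(\widehat M^{ba})^{-1}$.
2. For each $h$, solve the following problem to additive accuracy $\tau=\gamma\epsilon/5$:
$$\min\ \|(\widehat R_g-tI)u\|_g\quad\text{over}\quad g\in\{a,b\},\ \ |t|\le2W,\ \ u\in\Delta_h,\ \ \|u\|_g\le\frac{6}{5\sqrt{p_0}}. \tag{3}$$
3. Let $\hat t_h$ be the selected $t$, and let $\hat\psi(h)$ be its projection onto $[0,W]$.

Return $\hat\psi\equiv1$ if a required inverse does not exist, a quadratic form is not positive definite, or (3) is infeasible.

---

For fixed $(g,t)$, problem (3) is a convex quadratically constrained program in $K$ variables. Its objective is $6/(5\sqrt{p_0})$-Lipschitz in $t$, so a grid of $O(W/(\gamma\epsilon\sqrt{p_0}))$ values of $t$ suffices. The running time is polynomial in the sample sizes, $K$, $1/\gamma$, $1/p_0$ and $W/\epsilon$.

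### 3.3. Finite Sample Analysis of $\|\hat\psi-\psi\|_\infty$

**Theorem 3.5** (Sample Complexity). *There is a universal constant $c_1$ with the following property. For every model in $\mathcal P(K,\gamma,p_0,W)$, Procedure 2 satisfies $\|\hat\psi-\psi\|_\infty\le\epsilon$ with probability at least $1-\delta$ in each of these cases:*

$$\text{direct option:}\qquad n_{\mathcal S}\ge c_1\frac{W^2N}{\gamma^4}\quad\text{and}\quad n_{\mathcal T}\ge c_1\frac{N}{\gamma^4}; \tag{4}$$

$$\text{reweighted option:}\qquad n_{\mathcal S}\ge c_1\frac{W^2N}{\gamma^6}\quad\text{and}\quad n_{\mathcal T}\ge c_1\frac{N}{\gamma^2}. \tag{5}$$

The proof is in Appendix C.

**Remark.** *Two points make the bound sharp. (1) The residual of the true column for mapper $a$ scales with $(C_b^{-1})_{hh}$, while its alignment margin scales with $(C_a^{-1})_{hh}$. For mapper $b$ the roles are exchanged. Taking the smaller residual in (3) cancels these factors; with one mapper the same argument would lose a factor $1/\gamma$. (2) The normalized rows of $C_g^{-1}$ have covering numbers independent of $K$ and $\gamma$ (Lemma C.2). No union bound over the intents is therefore needed.*

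## 4. Analyses and Guarantees

We now show that Theorem 3.5 is optimal, extend it to general mappers, and record its consequence for policy evaluation.

### 4.1. Matching Lower Bound

**Theorem 4.1** (Necessity). *There is a universal constant $c_2>0$ with the following property. Let $K\ge3$, $\gamma\le9/10$, $p_0\le1/(2K)$, $2\le W\le1/p_0$ and $\epsilon\le W/100$. If some estimator solves the Problem on $\mathcal P(K,\gamma,p_0,W)$, then (4) or (5) holds with $c_2$ in place of $c_1$.*

For these $K,\gamma,p_0,W$ and all sample sizes, the best accuracy attainable at confidence $1-\delta$ is therefore, up to universal constants,

$$\min\left\{W,\ \ \frac{\sqrt L}{p_0}\Big(\frac{W}{\gamma^2\sqrt{n_{\mathcal S}}}+\frac1{\gamma^2\sqrt{n_{\mathcal T}}}\Big),\ \ \frac{\sqrt L}{p_0}\Big(\frac{W}{\gamma^3\sqrt{n_{\mathcal S}}}+\frac1{\gamma\sqrt{n_{\mathcal T}}}\Big)\right\}.$$

**Proposition 4.2** (The probabilities are harder than their ratio). *Let $K\ge3$, $\gamma\le1/4$ and $p_0\le1/(2K)$. Estimating $p_1$ within relative error $1/5$, with probability $1-\delta$ uniformly over the class, requires $n_{\mathcal S}+n_{\mathcal T}\gtrsim L/(p_0^2\gamma^6)$. This holds even if $q=p$ is known.*

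Both proofs are in Appendix B.

**Remark.** *The lower bounds also apply to estimators that see contexts, actions and rewards. It suffices to let the context be the triple of mapper outputs and the reward be zero.*

### 4.2. General Mappers

The alignment step of [SM] chooses the permutation matrix $\Pi$ that minimizes $\|I-C_c\Pi\|$, for a fixed matrix norm. We now assume only that this rule is correct at the population level and that the confusion matrices are invertible.

**Theorem 4.3** (No dominance). *Suppose that Assumptions 2.1 and 2.2 hold with $\min_hp_h\ge p_0$, $\|\psi\|_\infty\le W$ and $\sigma_{\min}(C_g)\ge\sigma>0$ for all $g$. Suppose that $\Pi=I$ is the unique minimizer of $\|I-C_c\Pi\|$. Let $\chi$ be the largest $\ell_1$ norm of a column of $C_c^{-1}$.*

*There are a universal constant $c_3$ and a number $N_0$, depending only on $\sigma$ and the source model, such that the following holds. Given $N_0L$ additional source samples, the variant of Procedure 2 in Appendix C.5 satisfies $\|\hat\psi-\psi\|_\infty\le\epsilon$ with probability at least $1-\delta$ in each of these cases:*

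$$\text{direct option:}\qquad n_{\mathcal S}\ge c_3W^2N\sigma^{-4}\quad\text{and}\quad n_{\mathcal T}\ge c_3N\sigma^{-4};$$

$$\text{reweighted option:}\qquad n_{\mathcal S}\ge c_3W^2N\chi^2\sigma^{-4}\quad\text{and}\quad n_{\mathcal T}\ge c_3N\sigma^{-2}.$$

**Remark.** *This gives the conclusion of Theorem 3.7 of [SM] with an explicit leading term and no condition on $q_{\min}$. The hard instances for Theorem 4.1 have $\sigma_{\min}(C_g)\ge\gamma/\sqrt2$ and $\chi\le1/\gamma$, so on them the leading terms match the lower bound. We do not claim that $N_0$ is optimal.*

### 4.3. Bias and MSE Analysis

The decomposition used in Section 4 of [SM] transfers our guarantees to (1).

**Corollary 4.4.** *Compute (1) on $n$ fresh logged rounds, and let $\eta=\Pr_{\mathcal S}[f_c(x)\ne e_h]$. Conditionally on any $\hat\psi\in[0,W]^K$ with $\|\hat\psi-\psi\|_\infty\le\epsilon$,*

$$|\mathbb E\widehat V-V|\le R_{\max}(\epsilon+W\eta),\qquad \mathbb E(\widehat V-V)^2\le R_{\max}^2\Big[(\epsilon+W\eta)^2+\frac{W^2}{n}\,\mathbb E_{\mathcal S,\mu}\big[(\pi/\mu)^2\big]\Big].$$

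## 5. Conclusion

For diagonally dominant mappers, we characterized up to universal constants the pairs of sample sizes at which the reweighting factor can be estimated. The region has two corners, and one spectral procedure reaches both, with two different estimates of the target moment.

Some questions remain. The procedure takes $\gamma$, $p_0$ and $W$ as inputs. The lower bound does not cover $K=2$ or nearly perfect mappers. The term $W\eta$ in Corollary 4.4, which comes from imputing intents in (1), is not reduced by a better estimate of $\psi$.

# Appendix

The published results used below are stated in Section C.6.

## A. Spectral Method for Estimating Reweighting Factors

### A.1. Proof for Lemma 3.2

*Proof.* Given $h$, the mapper outputs are independent with means $C_ge_h$. Averaging over $h$ gives $M^{gg'}=C_gPC_{g'}^\top$ and $T=C_aP\Psi C_b^\top$. It also gives

$$\mathbb E_{\mathcal S}[(v^\top f_c)f_af_b^\top]=\sum_hp_h(C_c^\top v)_h(C_ae_h)(C_be_h)^\top,$$

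which is (2). Finally, $C_c^\top\omega=\psi$, so $M^{ac}\omega=C_aP\psi=C_aq=m$. $\square$

### A.2. Proof for Lemma 3.3

*Proof.* Substitute $\widehat M^{gg'}=F_g(I+E^{gg'})F_{g'}^\top$ and put $z=F_a^{-1}u$. Then $\|u\|_a^2=z^\top Hz$, where

$$H=(I+E^{ca})^{-1}(I+E^{cb})(I+E^{ab})^{-1}.$$

The outer factors are within $1/9$ of $I$ in operator norm, and the middle factor is within $1/10$. Hence $\|H-I\|_{\rm op}\le(\frac{10}9)^2\frac{11}{10}-1=\frac{29}{81}<\frac9{25}$. It follows that $\frac{16}{25}\|z\|_2^2\le z^\top Hz\le\frac{34}{25}\|z\|_2^2$. For $g=b$, exchange $a$ and $b$. $\square$

### A.3. Proof for Lemma 3.4

*Proof.* (i) Since the columns of $A$ sum to one,

$$\|Av\|_1\ge\sum_h\Big(A_{hh}|v(h)|-\sum_{j\ne h}A_{hj}|v(j)|\Big)=\sum_j(2A_{jj}-1)|v(j)|\ge\gamma\|v\|_1 .$$

(ii) We have $v^\top u\ge\big(u_h-(1-u_h)\big)\|v\|_\infty\ge\gamma\|v\|_\infty$.

(iii) If $|v|$ is maximal at $j$, then (ii) applied to $v$ or $-v$ gives $v^\top Ae_j\ne0$. So $j\in J$.

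(iv) Let $v^\top$ be row $h$ of $A^{-1}$. By (iii) with $J=\{h\}$, $|v|$ is maximal at $h$. Since $v^\top Ae_h=1$, part (ii) applied to $-v$ rules out $v(h)<0$. The same identity gives $\|v\|_\infty\ge1$. The last claim is (ii). $\square$

## B. Lower Bound, Bias and MSE analysis

### B.1. A family of models

In every model below, the three mappers share one confusion matrix. Intents $j\ge3$ are reported without error and have $p_j=1/(2(K-2))\ge p_0$. Intents 1 and 2 have total source mass $1/2$ and are always reported as label 1 or label 2. Note that $p_0\le1/6$.

Code label 1 as $+1$ and label 2 as $-1$. Let $u_i$ be the mean output under intent $i\in\{1,2\}$. We always take

$$\gamma\le u_1\le0.95,\qquad-0.95\le u_2\le-\gamma,$$

which ensures the margin condition.

In a domain where the two intents have masses $\rho_1$ and $\rho_2$, let $m_k=\rho_1u_1^k+\rho_2u_2^k$. An output triple $y\in\{\pm1\}^3$ has probability

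$$\sum_{i=1}^2\rho_i\prod_g\frac{1+u_iy_g}2=\frac18\sum_{G\subseteq\{a,b,c\}}m_{|G|}\prod_{g\in G}y_g ,$$

and this is at least $m_0/40^3$. Consider two such laws that have $m_0=1/2$ and agree on the masses of intents $j\ge3$. Write $\Delta$ for differences between them. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$\mathrm{KL}\lesssim(\Delta m_1)^2+(\Delta m_2)^2+(\Delta m_3)^2. \tag{6}$$

Suppose that two models in the class have values of $\psi(1)$ more than $2\epsilon$ apart. A solution to the Problem distinguishes them with both error probabilities at most $\delta$. Fact C.9 then gives

$$n_{\mathcal S}\mathrm{KL}_{\mathcal S}+n_{\mathcal T}\mathrm{KL}_{\mathcal T}\ge\log\frac1{4\delta}\ge\frac L3, \tag{7}$$

where the divergences are those of a single source or target observation.

### B.2. Proof for Theorem 4.1

*Proof.* We use three pairs of models.

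**Pair 1: the same source.** Take $(u_1,u_2)=(\gamma,-\gamma)$, $p_1=p_0$ and $p_2=\frac12-p_0\ge\frac13$. Let $q_j=p_j$ for $j\ge3$. Let $(q_1,q_2)$ be $(0,\frac12)$ in one model and $(3\epsilon p_0,\frac12-3\epsilon p_0)$ in the other.

Both models lie in the class, because $3\epsilon p_0\le0.03$, $\psi(1)\le3\epsilon\le W$ and $\psi(2)\le3/2$. The values of $\psi(1)$ differ by $3\epsilon$. In the target, $|\Delta m_k|\le6\epsilon p_0\gamma$. So (6) and (7) give

$$n_{\mathcal T}\gtrsim N\gamma^{-2}. \tag{8}$$

**Pair 2: the same target.** In both models let $u_1=\gamma$, $q_1=Wp_0/2\le\frac12$, $q_2=0$, and $q_j=2(1-q_1)p_j$ for $j\ge3$. The target law does not depend on $u_2$.

The first model has the source of Pair 1. For the second, put $d=5\epsilon p_0/W\le p_0/20\le1/120$ and

$$p_1'=p_0+d,\qquad p_2'=p_2-d,\qquad u_2'=-v,\qquad v=\gamma+\frac{2\gamma d}{p_2-d}.$$

Here $p_2'\ge39/120\ge p_0$ and $\gamma\le v\le\frac{41}{39}\gamma<0.95$. All ratios are at most $\max\{W/2,2\}\le W$. So both models lie in the class. The values of $\psi(1)$ differ by

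$$\frac W2\cdot\frac d{p_0+d}\ge\frac{2.5\,\epsilon}{1.05}>2\epsilon .$$

In the source, direct calculation gives

$$\Delta m_1=0,\qquad\Delta m_2=2\gamma d(v+\gamma),\qquad\Delta m_3=-2\gamma d\,v(v+\gamma).$$

Hence $\mathrm{KL}_{\mathcal S}\lesssim d^2\gamma^4$, and (7) gives

$$n_{\mathcal S}\gtrsim W^2N\gamma^{-4}. \tag{9}$$

**Pair 3: two moments matched in the source and one in the target.** Assume $\gamma\le1/4$. Put $\theta=27p_0\le9/2$ and $\ell=W/14$. For $s\in[2,3]$ define

$$z_1=s,\qquad z_2=-\frac\theta s,\qquad p_1=\frac{\theta}{2(\theta+s^2)},\qquad p_2=\frac{s^2}{2(\theta+s^2)}.$$

For $i=1,2$ let $u_i=\gamma(z_i-1)$ and $q_i=(1+\ell z_i)p_i$. For $j\ge3$ let $q_j=p_j$. The constraints of the class hold:

- $u_1\in[\gamma,2\gamma]$ and $u_2\in[-\frac{13}4\gamma,-\gamma]$;
- $p_1\ge\theta/27=p_0$ and $p_2\ge4/17\ge p_0$;
- $1\le\psi(1)\le1+3W/14\le W$ and $1\ge\psi(2)\ge1-\frac{27}{28}Wp_0>0$.

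Let $\alpha_k=2(p_1z_1^k+p_2z_2^k)$ and $\beta=s-\theta/s$. Then $\alpha_0=1$ and $\alpha_1=0$. Both $z_i$ solve $z^2=\beta z+\theta$, so

$$\alpha_2=\theta,\qquad\alpha_3=\theta\beta,\qquad\alpha_4=\theta\beta^2+\theta^2 .$$

The corresponding target moments are $2(q_1z_1^k+q_2z_2^k)=\alpha_k+\ell\alpha_{k+1}$. In particular $q_1+q_2=1/2$, so $q$ is a probability vector.

Compare $s=2$ with $s=2+42\epsilon/W\le3$. The values of $\psi(1)=1+\ell s$ differ by $3\epsilon$. On $[2,3]$, both $\beta$ and its derivative in $s$ are bounded by universal constants. Hence $|\Delta\alpha_3|$ and $|\Delta\alpha_4|$ are $\lesssim p_0\epsilon/W$. Expanding $u_i^k=\gamma^k(z_i-1)^k$ gives

$$\text{source:}\qquad\Delta m_1=\Delta m_2=0,\qquad\Delta m_3=\tfrac12\gamma^3\Delta\alpha_3;$$

$$\text{target:}\qquad\Delta m_1=0,\qquad\Delta m_2=\tfrac12\gamma^2\ell\,\Delta\alpha_3,\qquad\Delta m_3=\tfrac12\gamma^3\big((1-3\ell)\Delta\alpha_3+\ell\,\Delta\alpha_4\big).$$

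Thus $\mathrm{KL}_{\mathcal S}\lesssim\gamma^6p_0^2\epsilon^2/W^2$ and $\mathrm{KL}_{\mathcal T}\lesssim\gamma^4p_0^2\epsilon^2$. By (7),

$$n_{\mathcal S}\,\gamma^6/W^2+n_{\mathcal T}\,\gamma^4\gtrsim N. \tag{10}$$

When $\gamma>1/4$, inequality (10) follows from (8).

**Combining the pairs.** One of the two terms in (10) is $\gtrsim N$. If it is the target term, then (9) completes (4). If it is the source term, then (8) completes (5). $\square$

### B.3. Proof for Proposition 4.2

*Proof.* Use Pair 3 with $\ell=0$, so that $q=p$, and compare $s=2$ with $s=3$. The two values of $p_1$ have ratio $(\theta+9)/(\theta+4)\ge27/17>3/2$. An estimate with relative error $1/5$ therefore distinguishes the models, and (7) applies. In both domains $\Delta m_1=\Delta m_2=0$ and $|\Delta m_3|\lesssim\gamma^3p_0$. Now use (6). $\square$

### B.4. Proof for Corollary 4.4

*Proof.* We have $\mathbb E[(\pi/\mu)r\mid x,h]\in[0,R_{\max}]$ and $|\hat\psi(\hat h)-\psi(h)|\le\epsilon+W\mathbf 1[\hat h\ne h]$. These give the bias bound. The summands of (1) are independent and have second moment at most $W^2R_{\max}^2\mathbb E[(\pi/\mu)^2]$. This bounds the variance. $\square$

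## C. Finite Sample Analysis for Reweighting Factors

Theorem 3.5 follows from a deterministic perturbation bound (Lemma C.1) and a concentration bound in the same norm (Lemma C.4).

### C.1. Perturbation Bound

To cover Theorem 4.3 as well, we allow any tolerance $\tau\ge0$ in (3), and compact convex sets $\Delta_{g,h}$ in place of $\Delta_h$. We require positive numbers $\lambda_{g,h}$, for $g\in\{a,b\}$ and $h\in[K]$, such that

$$C_ge_h\in\Delta_{g,h}\qquad\text{and}\qquad(F_g^{-1}u)_h\ge\frac{\lambda_{g,h}}{\sqrt{p_0}}\quad\text{for all }u\in\Delta_{g,h}. \tag{11}$$

By Lemma 3.4(iv), for models in the class this holds with

$$\Delta_{g,h}=\Delta_h,\qquad\lambda_{g,h}=\gamma\,(C_g^{-1})_{hh}\sqrt{p_0/p_h}\ \ge\ \gamma\sqrt{p_0}. \tag{12}$$

Define a matrix norm by

$$\|X\|_\lambda=\max\Big\{\|X\|_{\rm op},\ \ \max_h\frac{\|X^\top e_h\|_2}{\lambda_{a,h}},\ \ \max_h\frac{\|Xe_h\|_2}{\lambda_{b,h}}\Big\}.$$

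This norm is submultiplicative, because $\|(XY)^\top e_h\|_2\le\|Y\|_{\rm op}\|X^\top e_h\|_2$ and $\|XYe_h\|_2\le\|X\|_{\rm op}\|Ye_h\|_2$. Also, for $\Phi=\mathrm{diag}(\phi)$, both $\|\Phi X\|_\lambda$ and $\|X\Phi\|_\lambda$ are at most $\|\phi\|_\infty\|X\|_\lambda$.

**Lemma C.1.** *Assume (11), and suppose that $\|E^{ab}\|_\lambda$, $\|E^{ac}\|_{\rm op}$ and $\|E^{bc}\|_{\rm op}$ are at most $1/10$. Suppose that $\widehat T=F_a(\Phi+D)F_b^\top$, where $\Phi=\mathrm{diag}(\phi)$ and $\|\phi\|_\infty\le2W$. Then (3) is well defined and feasible, and for every $h$,*

$$|\hat t_h-\phi_h|\le4\|D\|_\lambda+7W\|E^{ab}\|_\lambda+\frac{5\tau\sqrt{p_0}}{4\min_g\lambda_{g,h}} .$$

*Proof.* Since $E^{g'g}=(E^{gg'})^\top$, all the matrices $\widehat M^{gg'}$ are invertible and Lemma 3.3 applies. Write $E=E^{ab}$. Then $\widehat R_g=F_g(\Phi+Z_g)F_g^{-1}$, where

$$Z_a=(D-\Phi E)(I+E)^{-1},\qquad Z_b^\top=(I+E)^{-1}(D-E\Phi).$$

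Expand the inverses in Neumann series and use submultiplicativity on each term. This shows that $\|Z_a\|_\lambda$ and $\|Z_b^\top\|_\lambda$ are at most

$$\zeta:=\tfrac{10}9\big(\|D\|_\lambda+2W\|E\|_\lambda\big).$$

Writing $\bar a=b$ and $\bar b=a$, we obtain for both values of $g$

$$\|Z_g^\top e_h\|_2\le\zeta\lambda_{g,h},\qquad\|Z_ge_h\|_2\le\zeta\lambda_{\bar g,h}. \tag{13}$$

*The optimal value is small.* For either $g$, take $u=C_ge_h$ and $t=\phi_h$. Then $F_g^{-1}u=e_h/\sqrt{p_h}$, so this point is feasible by Lemma 3.3. Moreover,

$$F_g^{-1}(\widehat R_g-tI)u=Z_ge_h/\sqrt{p_h}.$$

By (13) and Lemma 3.3, the optimal value of (3) is at most $\frac65\zeta\min\{\lambda_{a,h},\lambda_{b,h}\}/\sqrt{p_0}$.

*A small value forces the right eigenvalue.* Let $(g,u,\hat t_h)$ be the selected point, and put $z=F_g^{-1}u$. Lemma 3.3 gives

$$\|z\|_2\le\frac3{2\sqrt{p_0}},\qquad\|(\Phi+Z_g-\hat t_hI)z\|_2\le\frac{3\zeta\lambda_{g,h}}{2\sqrt{p_0}}+\frac54\tau .$$

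Coordinate $h$ of the last vector is $(\phi_h-\hat t_h)z_h+e_h^\top Z_gz$. By (13), $|e_h^\top Z_gz|\le3\zeta\lambda_{g,h}/(2\sqrt{p_0})$. Therefore

$$|\phi_h-\hat t_h|\,z_h\le\frac{3\zeta\lambda_{g,h}}{\sqrt{p_0}}+\frac54\tau .$$

Divide by $z_h$, which is at least $\lambda_{g,h}/\sqrt{p_0}$ by (11). Finally, $3\zeta\le4\|D\|_\lambda+7W\|E\|_\lambda$. $\square$

### C.2. A dimension-free maximal inequality

Let $A$ be as in Lemma 3.4. Regard row $h$ of $A^{-1}$ as a function $G_h$ on $[K]$. Put $\kappa_h=G_h(h)$ and $w_h=G_h/\kappa_h$. By Lemma 3.4(iv), $w_h(h)=\|w_h\|_\infty=1$.

**Lemma C.2** (Covering). *For every probability measure $\nu$ on $[K]$ and every $\rho\in(0,1]$, the set $\{0,w_1,\dots,w_K\}$ is covered by at most $49\rho^{-7}$ balls of radius $2\rho$ in $L^2(\nu)$.*

*Proof.* In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. When $\|w_h\|>0$, put $\bar w_h=w_h/\|w_h\|$. Choose a maximal set $J\subseteq[K]$ such that

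$$\|w_h\|\ge\rho\ \text{ for all }h\in J,\qquad|\langle\bar w_h,\bar w_j\rangle|\le1-\rho^2/2\ \text{ for distinct }h,j\in J .$$

We first show that $|J|\le16\rho^{-6}$. We may assume that $J$ is nonempty.

*An interpolating basis.* Let $U=\mathrm{span}\{G_h:h\in J\}\subseteq\mathbb R^K$, which has dimension $|J|$. Every $v\in U$ satisfies $v^\top Ae_j=0$ for $j\notin J$. By Lemma 3.4(iii),

$$\|v\|_\infty=\max_{j\in J}|v(j)|\qquad\text{for all }v\in U. \tag{14}$$

So restriction to $J$ is a bijection from $U$ to $\mathbb R^J$. For $j\in J$, let $b_j\in U$ equal 1 at $j$ and 0 elsewhere on $J$.

For any $y$, applying (14) to $\sum_j\mathrm{sign}(b_j(y))\,b_j$ shows that $\sum_j|b_j(y)|\le1$. Thus $\sum_j\|b_j\|^2\le1$, and Cauchy–Schwarz gives

$$\sum_{j\in J}\langle b_j,\bar w_j\rangle\le\sum_{j\in J}\|b_j\|\le\sqrt{|J|}. \tag{15}$$

*A lower bound on the same sum.* Put $\vartheta=\rho^2/4$, and for $h\in J$ let

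$$v_h=\sum_{j\in J}\langle\bar w_h,\bar w_j\rangle\,b_j .$$

The function $v_h-\vartheta w_h$ belongs to $U$. It equals $1-\vartheta$ at $h$, and its modulus is at most $(1-2\vartheta)+\vartheta$ elsewhere on $J$. By (14), its sup norm is its value at $h$. Lemma 3.4(ii) then gives $(v_h-\vartheta w_h)^\top Ae_h\ge0$, that is,

$$v_h^\top Ae_h\ge\vartheta/\kappa_h .$$

Now $b_j=\sum_{h\in J}(b_j^\top Ae_h)G_h$ and $G_h=\kappa_h\|w_h\|\bar w_h$. Hence

$$\sum_{j\in J}\langle b_j,\bar w_j\rangle=\sum_{h\in J}\kappa_h\|w_h\|\;v_h^\top Ae_h\ge\vartheta\sum_{h\in J}\|w_h\|\ge\frac{|J|\rho^3}4 .$$

Together with (15), this yields $|J|\le16\rho^{-6}$.

*The cover.* Fix $h$. By maximality of $J$, either $\|w_h\|<\rho$, or $|\langle\bar w_h,\bar w_j\rangle|>1-\rho^2/2$ for some $j\in J$. In the second case $\bar w_h$ is within $\rho$ of $\bar w_j$ or of $-\bar w_j$. Since $\|w_h\|\le1$, the function $w_h$ is then within $2\rho$ of $k\rho\,\bar w_j$ for some integer $|k|\le1/\rho$. Including zero, there are at most $1+(3/\rho)\cdot16\rho^{-6}\le49\rho^{-7}$ centers. $\square$

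**Lemma C.3.** *Let $(y_i,z_i)_{i\le n}$ be i.i.d., with $y_i\in[K]$ and $\|z_i\|_2\le1$. Then*

$$\mathbb E\max_h\Big\|\frac1n\sum_iw_h(y_i)z_i-\mathbb E[w_h(y_1)z_1]\Big\|_2\lesssim\frac1{\sqrt n}.$$

*Proof.* Let $\xi_i$ be independent uniform signs. For $w\in\{0,w_1,\dots,w_K\}$, put

$$Y_w=\Big\|\frac1{\sqrt n}\sum_i\xi_iw(y_i)z_i\Big\|_2 .$$

By symmetrization, the left side of the claim is at most $2n^{-1/2}\,\mathbb E\max_wY_w$.

Condition on the data, and let $\nu$ be the empirical law of the $y_i$. The triangle inequality and Fact C.6 give

$$\Pr\big[|Y_w-Y_{w'}|>t\big]\le2\exp\Big(-\frac{t^2}{2\|w-w'\|_{L^2(\nu)}^2}\Big).$$

The index set has diameter at most 2. By Lemma C.2, a subset with pairwise distances greater than $4\rho$ has at most $49\rho^{-7}$ elements. Since $Y_0=0$, Fact C.7 gives

$$\mathbb E\max_wY_w\lesssim\int_0^1\sqrt{\log(49\rho^{-7})}\,d\rho\lesssim1.\qquad\square$$

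### C.3. Concentration bound for whitened moments

For models in the class, Lemma 3.4(i) gives, for all $g$, $y$ and $v$,

$$\|F_g^{-1}e_y\|_2\le\frac1{\gamma\sqrt{p_0}},\qquad\|C_g^{-\top}v\|_\infty\le\frac{\|v\|_\infty}\gamma. \tag{16}$$

**Lemma C.4.** *Use the weights (12). Let $(s_i,y_i,y_i')_{i\le n}$ be i.i.d., with $|s_i|\le\bar s$ and $y_i,y_i'\in[K]$. Put $X_i=s_i(F_a^{-1}e_{y_i})(F_b^{-1}e_{y_i'})^\top$. With probability at least $1-\delta/8$,*

$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|_\lambda\lesssim\frac{\bar s}{\gamma^2p_0}\sqrt{\frac Ln}.$$

*The same bound holds in operator norm for any other pair of mappers.*

*Proof.* We may assume $\bar s>0$. Let $B=\bar s/(\gamma^2p_0)$. By (16), $\|X_i\|_F\le B$. So the centered average has expected operator norm at most $B/\sqrt n$.

Let $w_h$ be the normalized rows of $C_a^{-1}$. By (12),

$$\frac{X_i^\top e_h}{\lambda_{a,h}}=B\,w_h(y_i)\,z_i,\qquad z_i=\frac{s_i}{\bar s}\,\gamma\sqrt{p_0}\,F_b^{-1}e_{y_i'} .$$

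The vector $z_i$ does not depend on $h$, and $\|z_i\|_2\le1$ by (16). By Lemma C.3, the row part of the norm of the centered average has expectation $\lesssim B/\sqrt n$. The column part is handled in the same way, using the rows of $C_b^{-1}$.

These formulas also show that $\|X_i\|_\lambda\le B$. Fact C.5 and $\log(8/\delta)\le2L$ finish the proof. Renaming the mappers gives the last sentence. $\square$

### C.4. Proof for Theorem 3.5

*Proof.* We use at most six events, each failing with probability at most $\delta/8$. Both halves of the source sample have size at least $n_{\mathcal S}/3$.

By Lemmas 3.2 and C.4, on three of these events,

$$\max\big\{\|E^{ab}\|_\lambda,\ \|E^{ac}\|_{\rm op},\ \|E^{bc}\|_{\rm op}\big\}\lesssim\frac1{\gamma^2p_0}\sqrt{\frac L{n_{\mathcal S}}}\le\frac{\epsilon}{W\sqrt{c_1}} .$$

This holds under either (4) or (5). For large $c_1$, the maximum is at most $\epsilon/(28W)\le1/10$. By (12) and $\tau=\gamma\epsilon/5$, the last term in Lemma C.1 is at most $\epsilon/4$. So whenever $\widehat T=F_a(\Phi+D)F_b^\top$ with $\|\phi\|_\infty\le2W$,

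$$\max_h|\hat t_h-\psi(h)|\le\|\phi-\psi\|_\infty+4\|D\|_\lambda+\frac\epsilon2. \tag{17}$$

Projection onto $[0,W]$ does not increase the error. It remains to bound the first two terms of (17) by $\epsilon/4$ each.

**Direct option.** Take $\phi=\psi$. By Lemma 3.2, $D$ is a centered average over the target sample of the form in Lemma C.4, with $\bar s=1$. Under (4),

$$\|D\|_\lambda\lesssim\frac1{\gamma^2p_0}\sqrt{\frac L{n_{\mathcal T}}}\le\frac\epsilon{\sqrt{c_1}} .$$

This suffices for large $c_1$.

**Reweighted option.** Take $\phi=C_c^\top\hat\omega$. Since $\hat\omega-\omega=(\widehat M^{ac})^{-1}(\hat m-\widehat M^{ac}\omega)$, we have

$$P^{1/2}(\phi-\psi)=F_c^\top(\hat\omega-\omega)=(I+E^{ac})^{-1}\Big[F_a^{-1}(\hat m-m)-F_a^{-1}(\widehat M^{ac}\omega-m)\Big].$$

Both vectors in brackets are centered i.i.d. averages, by Lemma 3.2. By (16), $\|\omega\|_\infty\le W/\gamma$. Before centering, their summands therefore have Euclidean norm at most $1/(\gamma\sqrt{p_0})$ and $W/(\gamma^2\sqrt{p_0})$, respectively. Two applications of Fact C.5 give, under (5),

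$$\|\phi-\psi\|_\infty\le\|\phi-\psi\|_2\lesssim\frac{\sqrt L}{p_0}\Big(\frac1{\gamma\sqrt{n_{\mathcal T}}}+\frac W{\gamma^2\sqrt{n_{\mathcal S}}}\Big)\le\frac{2\epsilon}{\sqrt{c_1}}. \tag{18}$$

For large $c_1$, we get $\|\phi-\psi\|_\infty\le\epsilon/4$. Then $\|\phi\|_\infty\le2W$, and (16) gives $\|\hat\omega\|_\infty\le2W/\gamma$.

Now condition on the half $I_1$ and on the target sample. This fixes $\hat\omega$ and all the preceding events, and leaves $I_2$ i.i.d. By (2), $D$ is a centered average of the form in Lemma C.4, with $s_i=\hat\omega^\top f_c(x_i)$ and $\bar s=2W/\gamma$. Hence

$$\|D\|_\lambda\lesssim\frac W{\gamma^3p_0}\sqrt{\frac L{n_{\mathcal S}}}\le\frac\epsilon{\sqrt{c_1}} .$$

For large $c_1$, (17) is at most $\epsilon$. $\square$

### C.5. Proof for Theorem 4.3

*Proof.* We build a pilot estimate and use it to choose new sets $\Delta_{g,h}$.

**The pilot.** Let $\Theta$ be the compact set of tuples $(p,C_a,C_b,C_c)$ consisting of a probability vector and three column-stochastic matrices. On the additional source samples, choose the element of $\Theta$ whose law of $(f_a,f_b,f_c)$ is closest to the empirical law in Euclidean distance. Relabel its intents by the rule of Section 4.2, applied to its own third matrix. Call the resulting matrices $\widetilde C_g$.

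The rule has a unique minimizer at the true parameter. By continuity, the set of relabelings of the true parameter has an open neighborhood $O$ in $\Theta$ on which this step gives

$$\|(\widetilde C_g-C_g)e_h\|_2\le\sigma/4\qquad\text{for all }g,h. \tag{19}$$

By Fact C.8, no element of $\Theta\setminus O$ has the true law. By compactness, all their laws are at distance more than $2\rho_0$ from it, for some $\rho_0>0$.

Take $N_0$ to be a large multiple of $\rho_0^{-2}$. By Fact C.5, the empirical law is within $\rho_0$ of the true law with probability at least $1-\delta/8$. The fitted law is then within $2\rho_0$ of the true law, so (19) holds. We condition on such a pilot.

**The estimator.** Run Procedure 2 with $\tau=\epsilon/10$, and with $\Delta_{g,h}$ equal to the closed Euclidean ball of radius $\sigma/4$ around $\widetilde C_ge_h$.

This ball contains $C_ge_h$. Every $u$ in it satisfies $\|u-C_ge_h\|_2\le\sigma/2$, and hence $(C_g^{-1}u)_h\ge1/2$. So (11) holds with $\lambda_{g,h}=\frac12\sqrt{p_0/p_h}$. The last term in Lemma C.1 is again at most $\epsilon/4$.

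For these weights,

$$\|X\|_\lambda\le\frac2{p_0}\|P^{1/2}XP^{1/2}\|_F .$$

The summands in Lemma C.4 satisfy $\|P^{1/2}X_iP^{1/2}\|_F\le\bar s/\sigma^2$. Fact C.5, applied in the Frobenius norm, therefore proves Lemma C.4 with $\sigma$ in place of $\gamma$. The bounds (16) become

$$\|F_g^{-1}e_y\|_2\le\frac1{\sigma\sqrt{p_0}},\qquad\|C_c^{-\top}v\|_\infty\le\chi\|v\|_\infty .$$

Now repeat Section C.4. The three source errors are $\lesssim\sqrt{L/n_{\mathcal S}}/(\sigma^2p_0)$. For the direct option, $\|D\|_\lambda\lesssim\sqrt{L/n_{\mathcal T}}/(\sigma^2p_0)$. For the reweighted option,

$$\|\phi-\psi\|_\infty\lesssim\frac{\sqrt L}{p_0}\Big(\frac1{\sigma\sqrt{n_{\mathcal T}}}+\frac{W\chi}{\sigma\sqrt{n_{\mathcal S}}}\Big),\qquad\|D\|_\lambda\lesssim\frac{W\chi}{\sigma^2p_0}\sqrt{\frac L{n_{\mathcal S}}} .$$

Column-stochasticity gives $\sigma\le1\le\chi$. So for large $c_3$, the stated sample sizes give (17) and make its right side at most $\epsilon$. The total failure probability is at most $7\delta/8$. $\square$

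### C.6. Some Facts

**Fact C.5** (Bounded differences; McDiarmid, 1989). *Let $V_1,\dots,V_n$ be i.i.d. in a finite-dimensional normed space, with $\|V_i\|\le B$, and let $\bar V$ be their average. With probability at least $1-\delta'$,*

$$\|\bar V-\mathbb EV_1\|\le\mathbb E\|\bar V-\mathbb EV_1\|+B\sqrt{2\log(1/\delta')/n}.$$

*For a Euclidean norm, the expectation on the right is at most $B/\sqrt n$.*

**Fact C.6** (Pinelis, 1994, Theorem 3.5). *If $V_i$ are independent centered vectors in a Hilbert space with $\|V_i\|\le B_i$, then $\Pr[\|\sum_iV_i\|>t]\le2\exp\big(-t^2/(2\sum_iB_i^2)\big)$.*

**Fact C.7** (Dudley's bound; van der Vaart & Wellner, 1996, Corollary 2.2.8). *Let $(Y_w)$ be a real process on a finite semimetric space, with $\Pr[|Y_w-Y_{w'}|>t]\le2e^{-t^2/(2d(w,w')^2)}$. Let $\mathcal N(\rho)$ be the largest size of a subset with pairwise distances greater than $\rho$. Then, for every $w_0$,*

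$$\mathbb E\max_w|Y_w-Y_{w_0}|\lesssim\int_0^\infty\sqrt{\log\mathcal N(\rho)}\,d\rho .$$

**Fact C.8** (Kruskal, 1977). *Let $A,B,C$ be invertible $K\times K$ matrices, and let all $p_h$ be nonzero. The tensor $\sum_hp_h\,Ae_h\otimes Be_h\otimes Ce_h$ has rank $K$, and its decomposition into $K$ rank-one terms is unique up to their order.*

**Fact C.9** (Bretagnolle–Huber; Tsybakov, 2009, Lemma 2.6). *For probability measures $Q,Q'$ and any event $\mathcal E$, we have $Q(\mathcal E)+Q'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$.*
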